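# The bipartite TSP on bitonic matrices: lacing a shoe with only one good side

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bipartite travelling salesman problem (BTSP) a tour has to alternate between blue and white cities. We call the blue–white distance matrix *bitonic* if the difference of any two of its columns crosses every level at most twice. Allowing only one crossing gives the Monge matrices of the shoelace problem. We prove that the BTSP with $n$ cities and a bitonic matrix is solvable in $O(n^6)$ time, and that it becomes strongly NP-hard when three crossings are allowed. Given the colouring, a numbering that makes the matrix bitonic can be found in $O(n^4)$ time whenever one exists. Consequently, the Euclidean BTSP is solvable with $O(n^6)$ operations on distances when the blue cities lie on a line and the white cities are arbitrary. The same holds in the plane when the blue cities lie on the boundary of a convex region containing the white ones, and in a plane graph when the blue cities lie on one face.

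**Keywords:** Bipartite travelling salesman problem, shoelace problem, polynomially solvable case, Monge matrix, assignment problem, recognition algorithm.

## 1 Introduction

An instance of the bipartite travelling salesman problem (BTSP) consists of a symmetric $n\times n$ distance matrix $C=(c_{ij})$, $n=2k\ge 4$, a set $K_1=\{1,\dots,k\}$ of *blue* cities and a set $K_2=\{k+1,\dots,n\}$ of *white* cities. A *tour* is a cycle through all cities in which the colours alternate, and we look for a shortest one. An *assignment* is a perfect matching between $K_1$ and $K_2$. For a multiset $E$ of blue–white edges, $c(E)$ denotes its total length. Only the submatrix $A=C[K_1,K_2]$, with blue rows and white columns, matters. Running times count an addition, subtraction or comparison of distances as one step.

The BTSP is NP-hard. It models a robot that moves identical parts, one at a time, from pick-up positions to placement positions [3, 6]. Far fewer solvable cases are known for it than for the ordinary TSP [5].

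Halton [12] showed that the criss-cross lacing is optimal when the two colour classes are evenly spaced rows of eyelets. Misiurewicz [14] extended this to Monge matrices $A$, which satisfy

$$c_{iv}+c_{jw}\le c_{iw}+c_{jv}\qquad\text{for all blue } i<j \text{ and white } v<w. \tag{1}$$

Deineko and Woeginger [9] showed that a subsystem of (1) suffices, and recognized the resulting relaxed Monge matrices under any numbering of the two classes. Deineko, Klinz and Woeginger [7] solved and recognized a class of relaxed Van der Veen matrices. Closest to this paper is the work of García and Tejel [10]. They gave an $O(n^6)$ algorithm for instances in which the quadrangle inequalities hold along a cyclic order of all cities, for example when all cities are in convex position.

Each of these results needs a good ordering of *both* colour classes. A pick-and-place machine typically offers only one. The pick-up positions lie along a rack or around the edge of the table, while the placement positions are dictated by the product.

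We show that one well-placed colour class is enough. Section 2 introduces bitonic matrices, which need no order of the white cities, and states the main theorem. The class contains the Monge and quadrangle cases, as well as geometric cases with freely placed white cities. The relaxed classes of [7, 9] go in a different direction, and we do not claim to cover them.

The main step is in Section 3. For a bitonic matrix without ties, a shortest tour and a shortest assignment together always form an outerplanar graph of a special kind. Section 4 turns this into an algorithm for all bitonic matrices. Section 5 treats recognition, and Section 6 shows that the next weaker condition gives an NP-hard problem.

## 2 Bitonic matrices and solvable cases of the BTSP

For white cities $v\ne w$, define the *column difference*

$$d_{vw}(i)=c_{iv}-c_{iw},\qquad i=1,\dots,k.$$

The *oscillation* of $A$ is the largest number of sign changes in a sequence $d_{vw}(1)-\theta,\dots,d_{vw}(k)-\theta$, taken over all $v\neq w$ and all real $\theta$. Zeros are ignored.

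Oscillation at most 1 means that all column differences are monotone. Equivalently, the columns can be sorted so that (1) holds. We call $A$ *bitonic* if its oscillation is at most 2. We call it *strictly bitonic* if, in addition, every column difference takes $k$ distinct values.

We regard the blue cities as cyclically ordered. An *arc* is a set of cyclically consecutive blue cities. It is *proper* if it is neither empty nor the set of all blue cities.

**Proposition 2.1** *The matrix $A$ is bitonic if and only if every column difference $d$ has one, and hence all, of the following equivalent properties.*

1. *For all distinct $i,j,\ell,m$ in cyclic order,*
$$\max\{d(i),d(\ell)\}\ \ge\ \min\{d(j),d(m)\}. \tag{2}$$
2. *Every set $\{i: d(i)<\theta\}$ is an arc.*
3. *Read cyclically, $d$ is non-decreasing from a minimum to a maximum, and non-increasing from there back to the minimum.*

*Proof.* Three sign changes at some level are the same as a violation of (2). A set fails to be an arc exactly if it contains $i,\ell$ and misses $j,m$ for some $i,j,\ell,m$ in cyclic order. So the first two properties are equivalent, and the third clearly implies the second.

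Finally, assume (2), and let $p$ be a minimum and $q$ a maximum of $d$. If $p,i,j,q$ are in cyclic order and $d(i)>d(j)$, then these four cities violate (2). The way back from $q$ to $p$ is symmetric. ∎

Recall that $C$ is a *Kalmanson matrix* [13] if, for some cyclic order of all $n$ cities, any four cities $p,q,r,s$ in this order satisfy the quadrangle inequalities

$$c_{pr}+c_{qs}\ge\max\{c_{pq}+c_{rs},\ c_{ps}+c_{qr}\}.$$

**Proposition 2.2** *In each of the following cases the blue cities can be numbered so that $A$ is bitonic.*

- *(a) $C$ is a Kalmanson matrix, and the colours are interleaved arbitrarily.*
- *(b) $C$ consists of shortest-path distances in a connected plane graph with non-negative edge lengths, and the blue cities lie on one face.*
- *(c) The cities lie in a compact convex region with non-empty interior in a normed plane, and the blue cities lie on its boundary.*
- *(d) The cities lie in a Euclidean space of any dimension, and the blue cities lie on a line.*
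- *(e) $C$ consists of squared Euclidean distances in the plane, and the blue cities are in convex position.*

*Proof.* (a) If $v,i,j,w$ are in cyclic order, then $c_{jv}+c_{iw}\ge c_{iv}+c_{jw}$. Hence $d_{vw}$ is non-decreasing on the way from $v$ to $w$. Likewise it is non-increasing from $w$ to $v$.

(b), (c) We use the standard crossing argument. Number the blue cities along the boundary of the face or region, and let $i,j,\ell,m$ be in cyclic order. A shortest route from $i$ via $v$ to $\ell$ must meet a shortest route from $j$ via $w$ to $m$. Suppose that the leg $iv$ meets the leg $jw$; the other three cases are alike. Exchanging the legs at the meeting point gives $c_{jv}+c_{iw}\le c_{iv}+c_{jw}$. Thus $d_{vw}(j)\le d_{vw}(i)$, which implies (2).

(d) Rotate every white city about the line into one fixed half-plane. This does not change $A$, and (c) applies.

(e) Here $d_{vw}(i)$ is an affine function of the position of $i$, and a half-plane cuts an arc out of a set in convex position. ∎

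Bitonic matrices form a strictly larger class than those arising from Monge or Kalmanson matrices. In those two cases the transpose of $A$ can be made bitonic too. Now take an equilateral triangle of side 1. Put blue cities at its corners and side midpoints, white cities at its corners and centre, and two more white cities anywhere inside.

Consider the distance to a corner minus the distance to the opposite midpoint. It equals $-\sqrt3/2$ at that corner, $\sqrt3/6$ at the centre and $1/2$ at the other two corners. If the transpose were bitonic, the centre would be next to all three corners in the cyclic order induced on these four white cities. This is impossible.

Our main result is the following.

**Theorem 2.3** *If $A$ is bitonic, then a shortest BTSP tour can be found in $O(n^6)$ time. The same holds for a longest tour.*

Together with the recognition algorithm of Section 5, this gives:

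**Corollary 2.4** *In each of the cases (a)–(e), a shortest and a longest BTSP tour can be computed from the matrix $A$ alone in $O(n^6)$ time.*

## 3 The structure of optimal tours

A dynamic program over arcs has to know which white cities are served together with a given arc. There are exponentially many candidate sets. We show that an optimal assignment selects the right one. Building tours from an optimal assignment goes back to Gilmore and Gomory [11]. Here we add the assignment to the tour and study the resulting cubic graph.

A *strand* is a bipartite multigraph whose blue vertices form a proper arc. Its edges are divided into a perfect matching, the *rungs*, and a Hamiltonian path, the *lace*. The lace has one blue end and one white end. Strands are exactly the graphs built by the following rules.

- **(S1)** Join a blue and a white city by two parallel edges, one lace edge and one rung.
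- **(S2)** Take two disjoint strands whose blue cities together form a proper arc. Join the white end of one to the blue end of the other by a lace edge.
- **(S3)** Take a strand with arc $I$, a new blue city $i$ such that $I\cup\{i\}$ is a proper arc, and a new white city $w$. Add the rung $iw$, a lace edge from $i$ to the white end, and a lace edge from $w$ to the blue end.

The two ends of a strand have degree 2, and all its other vertices have degree 3. Only (S1) creates parallel edges.

A *lacing* consists of two disjoint strands that together contain all cities, and two more lace edges that close the two laces into a tour. A tour $T$ is *$M$-nested* if some lacing has $T$ as its lace and the assignment $M$ as its rungs. For example, the criss-cross lacing arises by applying (S3) repeatedly and closing with a strand of type (S1).

**Theorem 3.1** *Let $A$ be strictly bitonic. Then every shortest tour is $M$-nested for every shortest assignment $M$.*

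For the proof, a *frame* is a cubic bipartite multigraph whose blue vertices are cyclically ordered. Let $X$ be a vertex set in a frame. Suppose that $b$ of the edges leaving $X$ have their blue end in $X$, and $b'$ have their white end in $X$. Counting degrees shows that $b-b'$ is divisible by 3. This gives two facts.

- **(F1)** No vertex set is left by exactly one edge.
- **(F2)** If a set is left by exactly two edges, then their white ends lie on opposite sides.

A *split* is a vertex set that is left by exactly two edges and whose blue vertices form an arc. The complement of a split is again a split.

A frame is *linked* if every vertex set whose blue vertices form a proper arc is left by some edge. Connected frames are linked.

Two distinct white vertices $v,w$ *alternate* on $i,j,\ell,m$ if these are distinct blue vertices in cyclic order and $iv,\ \ell v,\ jw,\ mw$ are edges. A frame is *tidy* if it has the following properties.

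- **(T1)** Whenever $v,w$ alternate on $i,j,\ell,m$, some split is left by one of the edges $iv,\ell v$ and one of the edges $jw,mw$.
- **(T2)** No two white vertices have three common neighbours.
- **(T3)** The frame is connected.

**Lemma 3.2** *If $A$ is strictly bitonic, then every shortest linked frame $H$ on $K_1\cup K_2$ is tidy.*

*Proof.* Call two edges $iv,jw$ of $H$ a *bad pair* if $d_{vw}(i)>d_{vw}(j)$. Replacing them by $jv,iw$ gives a strictly shorter frame, which therefore is not linked. So some set $S$, whose blue vertices form a proper arc, is left by no edge of the new frame.

In $H$, only $iv$ and $jw$ can leave $S$. At least one of them does, since $H$ is linked, and then both do by (F1). Hence *every bad pair consists of the two edges leaving a split.*

If $v,w$ alternate, then (2) and strictness give a bad pair of the form required in (T1).

Suppose that $v,w$ have three common neighbours $i,j,\ell$, named so that $d_{vw}(i)>d_{vw}(j)$. Then $iv,jw$ is a bad pair. But the path $i,w,\ell,v$ avoids both edges, so their removal does not separate $i$ from $v$. This proves (T2).

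Suppose that $H$ is disconnected. By (F1), the two edges leaving a split lie in the same component. So by (T1), white vertices of different components never alternate. Place the blue cities on a circle, and draw a chord between any two with a common neighbour. Each component gives a connected figure, and different figures are disjoint. Hence no two components have blue cities in alternating cyclic positions.

Choose a component whose blue set $P$ minimizes $\max P-\min P$. A city missing from $P$ between these two extremes would belong to a component lying entirely between them, contrary to the choice of $P$. So $P$ is a proper arc, and $H$ is not linked. This contradiction proves (T3). ∎

The next two lemmas are purely combinatorial. Let $S$ be a split of a frame $H$. By (F2), one leaving edge has a blue end $\beta\in S$, and the other has a white end $\omega\in S$. To obtain the frame $H/S$, delete all edges inside $S$ and all vertices of $S\setminus\{\beta,\omega\}$, and join $\beta$ and $\omega$ by two parallel edges. The remaining blue vertices keep their cyclic order.

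**Lemma 3.3** *If $H$ is tidy and $S$ is a split, then $H/S$ is tidy.*

*Proof.* By (T3) and (F1), every component of the induced graph $H[S]$ is left by at least two edges. So $H[S]$ is connected, and so is $H-S$. This gives (T3) for $H/S$.

Let $p\omega$ be the edge leaving $S$ at $\omega$. In $H/S$ the only neighbours of $\omega$ are $\beta$ and $p$, and all other white vertices keep their neighbours. This gives (T2).

For (T1), let $v,w$ alternate on $i,j,\ell,m$ in $H/S$. It suffices to find a split $X$ of $H$ that is left by one of $iv,\ell v$ and one of $jw,mw$, where neither edge lies inside $S$. Indeed, the connected graph $H[S]$ then lies on one side of $X$. So $X$ induces a split of $H/S$ with the same leaving edges.

If $\omega\notin\{v,w\}$, then (T1) for $H$ provides $X$.

Otherwise we may assume by symmetry that $v=\omega$, $i=\beta$ and $\ell=p$. Then $j,m,w$ lie outside $S$. Let $i'$ be a neighbour of $\omega$ in $H[S]$. As the blue vertices of $S$ form an arc, $\omega$ and $w$ alternate on $i',j,p,m$ in $H$. So some split $X$ of $H$ is left by edges $e\in\{i'\omega,p\omega\}$ and $e'\in\{jw,mw\}$.

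Suppose that $e=i'\omega$. Every cycle through $e$ contains $e'$, so it leaves $S$ and contains $p\omega$. Thus $e$ is a bridge of $H-p\omega$. By (F1), some vertex set of $H$ is then left by exactly $e$ and $p\omega$. These edges have the same white end, contradicting (F2). Hence $e=p\omega$, and $X$ is as required. ∎

A *digon* is a pair of vertices joined by two parallel edges.

**Lemma 3.4** *Let $H$ be a tidy frame with at least two blue vertices. Then $H$ is a lacing. Moreover, $H-\Delta$ is a strand for every digon $\Delta$ of $H$.*

*Proof.* We use induction on the number of blue vertices.

*Case 1: no two white vertices alternate.* Place the blue vertices on a circle. By (T3), each white vertex has two or three distinct neighbours, which span a chord or a triangle. None of these chords and triangle sides cross, and by (T2) no triangle occurs twice. Hence the interior of a triangle meets no other triangle and none of the chords.

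Draw each white vertex and its edges inside its triangle or along its chord. Parallel edges, and vertices sharing a chord, are drawn side by side. This is a plane drawing of $H$ in the disc, with all blue vertices on the circle.

The graph $H$ is cubic, connected and bridgeless, and hence 2-connected. So its outer face is bounded by a cycle $Z$. This cycle visits all blue vertices, in their cyclic order. As its colours alternate, it also visits all white vertices. The other edges form a perfect matching $R$, drawn inside $Z$ without crossings.

Call a subpath of $Z$ *closed* if it omits some vertex and its vertex set is a union of edges of $R$. We claim that every closed subpath induces a strand, with the subpath as its lace. Use induction on its length. If $R$ matches its first vertex to its last, apply (S1) or (S3). Otherwise cut the path just after the partner of its first vertex. Both parts are closed because $R$ has no crossings, and (S2) applies.

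A digon consists of one edge of $Z$ and one edge of $R$. Deleting it leaves a closed subpath, and hence a strand. An edge of $R$ whose ends are closest along $Z$ joins consecutive vertices. So a digon exists, and $H$ is a lacing.

*Case 2: some $v,w$ alternate on $i,j,\ell,m$.* By (T1) there is a split $S$, left by $iv$ and $jw$, say. By (F2), $v$ and $w$ lie on opposite sides. The side of $v$ contains $j$ and $\ell$, and the side of $w$ contains $i$ and $m$.

Let $\bar S$ be the complement of $S$. Both $H/S$ and $H/\bar S$ have fewer blue vertices than $H$, but at least two, and both are tidy by Lemma 3.3. Apply the induction hypothesis to their newly created digons. It shows that $H[\bar S]$ and $H[S]$ are strands, so $H$ is a lacing.

Now let $\Delta$ be a digon of $H$. By (F2) it lies on one side, say in $\bar S$. By induction, $(H/S)-\Delta$ is a strand. In its construction the digon $\{\beta,\omega\}$ must have been created by (S1). Replace that step by the construction of $H[S]$, a strand with the same ends $\beta$ and $\omega$. All other steps remain valid, because substituting the blue vertices of $S$ for $\beta$ turns arcs into arcs. The resulting strand is $H-\Delta$. ∎

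*Proof of Theorem 3.1.* Let $T$ be a shortest tour and $M$ a shortest assignment. By Lemmas 3.2 and 3.4, every shortest linked frame is a lacing. It therefore consists of a tour and an assignment, and has length at least $c(T)+c(M)$.

The multigraph $H=T+M$ is a linked frame of exactly this length. So $H$ is itself a shortest linked frame, and hence a lacing.

It remains to identify $T$ with the lace of $H$. Every strand used in the construction of $H$ is left by exactly two edges, and $T$ must contain both. Every lace edge not created by (S1) leaves one of these strands, so it belongs to $T$. This fixes both tour edges at every vertex introduced by (S3). At a pair introduced by (S1) it fixes the two leaving edges, and $T$ must also use one of the two parallel edges. Up to exchanging parallel edges, $T$ is therefore the lace and $M$ is the set of rungs. ∎

## 4 Finding an optimal tour

We first optimize over nested tours. The recursion is of the type used for twisted sequences [2, 8].

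**Proposition 4.1** *For any matrix $A$ and any assignment $M$, a shortest $M$-nested tour can be found in $O(k^6)$ time.*

*Proof.* Let $\mu(j)$ be the white partner of the blue city $j$ in $M$, and put $a_{ij}=c_{i,\mu(j)}$. Consider a proper arc $I$ and $i,j\in I$. Let $F(I,i,j)$ be the least lace length of a strand with arc $I$, rungs in $M$, blue end $i$ and white end $\mu(j)$. The value is $\infty$ if there is no such strand. The white cities of such a strand are exactly $\mu(I)$, so strands on disjoint arcs are automatically disjoint.

Rule (S1) gives $F(\{i\},i,i)=a_{ii}$. For $i\ne j$ the last rule applied must be (S2), so

$$F(I,i,j)=\min\ \bigl\{F(I_1,i,p)+a_{qp}+F(I_2,q,j)\bigr\}. \tag{3}$$

The minimum is taken over all partitions of $I$ into arcs $I_1\ni i$ and $I_2\ni j$, and over all $p\in I_1$, $q\in I_2$.

For $|I|\ge2$ and $i=j$ the last rule must be (S3). If $i$ is an end of the arc $I$, then

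$$F(I,i,i)=\min_{p,q\in I\setminus\{i\}}\ \bigl\{a_{iq}+F(I\setminus\{i\},p,q)+a_{pi}\bigr\}, \tag{4}$$

and otherwise $F(I,i,i)=\infty$. The length of a shortest $M$-nested tour is

$$\min\ \bigl\{F(I,i,j)+a_{pj}+F(K_1\setminus I,p,q)+a_{iq}\bigr\}, \tag{5}$$

taken over all proper arcs $I$, all $i,j\in I$ and all $p,q\in K_1\setminus I$.

There are $O(k^4)$ table entries, which we compute in order of increasing $|I|$. We also store the values $\min_{p\in I_1}\{F(I_1,i,p)+a_{qp}\}$ for all $I_1,i,q$, at a total cost of $O(k^5)$. Then each evaluation of (3) or (4) takes $O(k^2)$ time, and (5) takes $O(k^6)$ time. The tour is recovered by backtracking. ∎

Ties need care, since an arbitrary small perturbation can destroy bitonicity. We use the matrix $A^\varepsilon$ with entries

$$c^\varepsilon_{iw}=\sum_{t=0}^{k-1}\varepsilon^t\,c_{i+t,w}+\varepsilon^k\, i\,w, \tag{6}$$

where $i+t$ is reduced modulo $k$ to an element of $K_1$.

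**Lemma 4.2** *If $A$ is bitonic, then $A^\varepsilon$ is strictly bitonic for all sufficiently small $\varepsilon>0$.*

*Proof.* Let $d$ be a column difference of $A$, and let $d^\varepsilon$ be the corresponding difference of $A^\varepsilon$. If $d$ is constant, the last term of (6) makes $d^\varepsilon$ strictly monotone.

Otherwise the minima of $d$ form a proper arc, so the $k$ cyclic shifts

$$(d(i),d(i+1),\dots,d(i+k-1)),\qquad i=1,\dots,k,$$

are distinct. For small $\varepsilon$ the values $d^\varepsilon(i)$ follow the lexicographic order of these shifts. In particular they are distinct.

Moreover, $d^\varepsilon(i)<d^\varepsilon(i+1)$ holds exactly if the first non-zero step $d(j+1)-d(j)$, for $j=i,i+1,\dots$, is positive. By Proposition 2.1 the positive and the negative steps lie in two disjoint arcs. So the indices $i$ with $d^\varepsilon(i)<d^\varepsilon(i+1)$ form an arc, and $d^\varepsilon$ has the third property of Proposition 2.1. ∎

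*Proof of Theorem 2.3.* Represent each entry (6) by its vector of $k+1$ coefficients, and compare vectors lexicographically. The Hungarian method uses $O(k^3)$ additions, subtractions and comparisons. So in $O(k^4)$ time it finds an assignment $M$ that is shortest for $A^\varepsilon$ for all sufficiently small $\varepsilon>0$.

For small $\varepsilon$, a shortest tour for $A^\varepsilon$ is also shortest for $A$. By Lemma 4.2 and Theorem 3.1 it is $M$-nested. Hence Proposition 4.1, applied to $A$ and $M$, returns a shortest tour. For a longest tour, apply the algorithm to $-A$, which is bitonic as well. ∎

## 5 Recognition of bitonic matrices

The numbering of the white cities is irrelevant for bitonicity, but that of the blue cities is not. We therefore need to solve the following problem.

> Given the $k\times k$ matrix $A$, can its rows be permuted so that it becomes bitonic?

**Proposition 5.1** *This can be decided in $O(k^4)$ time. A suitable permutation, if there is one, is found within the same bound.*

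*Proof.* Sort every column difference and list its sets $\{i:d_{vw}(i)<\theta\}$. This gives $O(k^3)$ sets of total size $O(k^4)$. By Proposition 2.1, we need a cyclic order in which all of them are arcs.

Following Tucker [15], replace every set containing city 1 by its complement. The cyclic order exists if and only if the new sets are intervals in some linear order, and closing up any such linear order gives a valid cyclic order. The algorithm of Booth and Lueker [4] decides this and finds the linear order, in time linear in the size of the set family. ∎

As an illustration, take rectilinear distances between the blue cities $(0,1)$, $(6,5)$, $(5,0)$, $(1,6)$, numbered $1,\dots,4$, and the white cities $(1,2)$, $(4,1)$, $(3,3)$, $(2,5)$, numbered $5,\dots,8$. Then

$$A=\begin{pmatrix}2&4&5&6\\8&6&5&4\\6&2&5&8\\4&8&5&2\end{pmatrix},\qquad d_{56}=(-2,2,4,-4),\qquad d_{58}=(-4,4,-2,2).$$

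Both $\{1,4\}$ and $\{1,3\}$ must be arcs. Up to reflection this forces the cyclic order $1,3,2,4$, which is the order along the boundary of the square $[0,6]^2$.

The shortest assignment $M$ pairs $1,2,3,4$ with $5,7,6,8$, respectively. A shortest $M$-nested tour is $\langle1,6,3,7,2,8,4,5,1\rangle$, of length 28. Its optimality can be checked directly, as it uses two smallest entries of every column.

## 6 Matrices of oscillation three

**Theorem 6.1** *The BTSP is strongly NP-hard on matrices $A$ of oscillation at most 3, even if $C$ is a metric.*

*Proof.* Deciding whether a cubic bipartite graph $G$ has a Hamiltonian cycle is NP-complete [1]. Let $X$ and $Y$ be the vertex classes of $G$.

We build a graph $G'$. Its blue vertices are the elements of $X$, together with two vertices $y',y''$ for each $y\in Y$. Its white vertices are the edges of $G$. The white vertex $e=xy$ is adjacent to $x$, $y'$ and $y''$. Both colour classes have $k=3|X|$ elements.

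Thus each $y\in Y$, with edges $e_1,e_2,e_3$, has been replaced by the set $\{y',y'',e_1,e_2,e_3\}$, which is left by three edges. A Hamiltonian cycle of $G'$ uses exactly two of them, so it contracts to a Hamiltonian cycle of $G$. Conversely, a passage through $y$ along $e_1$ and $e_2$ expands to the path $e_1,y',e_3,y'',e_2$. So $G'$ is Hamiltonian if and only if $G$ is.

Number the blue vertices so that each pair $y',y''$ gets consecutive numbers. For a white vertex $e=xy$ with $y'=p$ and $y''=p+1$, put

$$c_{ie}=(i-p)(i-p-1)(i-x)^2 .$$

These are integers between $0$ and $k^4$, and they vanish exactly on the edges of $G'$. So a tour of length 0 exists if and only if $G$ is Hamiltonian.

Every column is a monic quartic polynomial in $i$. Hence every function $d_{vw}-\theta$ is a polynomial of degree at most 3, and has at most three sign changes.

To obtain a metric, add $k^4$ to all entries of $A$, and give distinct cities of the same colour the distance $k^4$. This changes neither the oscillation nor the optimal tours. ∎

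## 7 Conclusion

We have determined the complexity of the BTSP for every bound on the oscillation:

| Oscillation | Shortest tour |
|---|---|
| at most 1 | the criss-cross lacing, after sorting the columns [12, 14] |
| at most 2 | computable in $O(n^6)$ time |
| at most $s$, for any $s\ge3$ | strongly NP-hard to find |

The middle class can be recognized efficiently. It covers pick-and-place instances with the pick-up positions on a line or around a convex table, whatever the layout of the placement positions on the table.

Several questions remain open. We do not know whether $O(n^6)$ can be improved, or whether the problem stays polynomial when the blue cities of a plane graph lie on two faces. Our recognition algorithm needs the colouring as input, and we have not addressed the case where it is unknown. Finally, Proposition 4.1 applies to every matrix, so it could be tested as a heuristic on instances that are not bitonic.
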